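\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\title{Mobile Target Search with Cellwise Beliefs:\\ An Entropy Lower Bound for Sustained Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the search game of Zhang, Liang and Liu, in which $m$ searchers keep an unnormalized Bernoulli belief for each of $N$ cells and minimize the total entropy in order to detect a mobile target. We show that this objective conflicts with keeping the target detected. Consider a periodic square grid, a random-walk target, and sensors of fixed quality that can miss. Every strategy that meets the detection criterion a constant fraction of the time has average entropy at least $Ne^{-O(\sqrt{m\ln N})}-1$. Yet for discount horizons of at least $N^2$, searchers that never move achieve $O(m\sqrt N\ln^2N)$. For these horizons, every best response detects the walker only an $O(N^{-c/m})$ fraction of the time, and so does every equilibrium strategy if the searchers' speed is unrestricted. The exponent $\sqrt{m\ln N}$ has the optimal order for $m$ between a constant and $\ln N$: it is attained by identical searchers with unrestricted speed, no false alarms, and horizon at least $N^3$. The main tool is a Harnack inequality for planar diffusion with adversarially placed absorption.
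\end{abstract}

\section{Introduction}

Mobile robots often represent their surroundings by an occupancy grid, which stores one probability per cell \cite{Elfes}, and choose their movements to reduce its entropy \cite{Bourgault}. The representation suits multi-robot search because a sensor report changes only the cell that it concerns.

Zhang, Liang and Liu \cite{ZLL} use this representation in a partially observable stochastic game (POSG) between searchers and a mobile target. They deliberately leave the beliefs unnormalized \cite[Remark 1]{ZLL}. The target counts as detected when one belief is close to $1$ and all others are close to $0$. The searchers minimize total entropy, and an equilibrium is proposed as the way to obtain detection \cite[Lemma 3]{ZLL}. Their Theorems 1 and 2 state sufficient conditions for detection at some finite time.

A mobile target does not stay where it was detected. The natural improvement of these results would therefore be a guarantee that equilibrium searchers have the target detected for a substantial fraction of the time. We prove that, for a fixed team on a large grid, no such guarantee is possible. Each confident sighting raises a belief to nearly $1$ without removing mass from unobserved cells. Some of this mass survives the next reports and diffuses away, and the searchers cannot clear it at all distances at once.

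The closest earlier result is the drift computation in the proof of \cite[Theorem 2]{ZLL}, which suggested our question. It shows that covering the target more often pushes the average belief upward. However, it assumes that the prior is made constant over the grid before every step, so searchers cannot exploit the shape of the map. Our Theorem~\ref{thm_upper} shows that the shape matters, since a fixed team can track the target with entropy $o(N)$. The exact normalized posterior of a walker observed at every cell is studied in \cite{KL,MN} by methods of statistical physics. Survival among randomly moving traps is studied in \cite{DGRS}, whereas our searchers may move adversarially. We know of no earlier lower bound on entropy in terms of detection rate for this model.

Our proof borrows Moser's use of logarithms and small powers of supersolutions \cite{Moser}. Logarithmic estimates for elliptic inequalities with $L^1$ potentials appear in \cite{BP}. Here the searchers act as a potential that is bounded in $L^\infty_tL^1_x$. In the plane, this is an endpoint excluded from the classical parabolic Harnack theory \cite{AS}, and the constant must grow with the grid. We control its growth by repeated geometric averaging.

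The main contributions are as follows. Let $\HH$ be the discounted average entropy, $\phi$ the discounted fraction of time at which the detection criterion holds, and $T$ the discount horizon. The sensors satisfy Assumption~\ref{ass}, the target is a random walker, and the grid is periodic unless stated otherwise.
\begin{itemize}
\item We prove that every strategy, at every speed and horizon, satisfies
$$1+\HH\ge N\exp\Big(-K\sqrt{m\ln N\,\ln(e/\phi)}\Big).$$
For constant $\phi$ and $T\ge N$, such a bound also holds on the bounded square grid with the boundary rule of \cite{ZLL} and beliefs clipped at $1$.
\item We show that rarely covering the target gives low entropy when $T\ge N^2$. Hence best responses have $\phi\le KN^{-c/m}$, and so do equilibrium strategies at unrestricted speed.
\item We construct strategies that attain the bound for constant $\phi$, at unrestricted speed and for $T\ge N^3$. With identical sensors and no false alarms, the exponent $\sqrt{m\ln N}$ is attained for $m_0\le m\le\ln N$. With false alarms and $T$ polynomial in $N$, $\Theta(\ln N)$ searchers are necessary and sufficient for $\phi\ge1/2$ together with $\HH\le1$.
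\end{itemize}

Section~\ref{sec_pre} collects the preliminaries and Section~\ref{sec_pf} formulates the problems. Section~\ref{sec_lower} proves the lower bound, Section~\ref{sec_eq} applies it to equilibria, and Section~\ref{sec_upper} gives the constructions. Section~\ref{sec_con} concludes.

\textbf{Notations:} The area is $\A=(\mathbb Z/n\mathbb Z)^2$ and $N=n^2$. We write $\avg_Bf$ for the mean of $f$ on $B$, omitting $B$ when $B=\A$. Positive constants $c,K$ may change from line to line. They depend only on the parameters $r,r_s,\eta$ introduced below, and $n$ is assumed to exceed a constant of the same kind.

\section{Preliminaries}\label{sec_pre}

\subsection{Information Entropy and Discounted Averages}

Let $h$ be the binary entropy in bits, and let $H(f)=\sum_ah(f(a))$ for $f:\A\to[0,1]$. We use
\begin{equation}\label{eq_h}
2\min\{x,1-x\}\le h(x)\le K\big(x(1-x)\ln N+N^{-2}\big).
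\end{equation}
For a discount $\xi\in(0,1)$, put $T=1/(1-\xi)$ and $\langle X_t\rangle=(1-\xi)\sum_{t\ge0}\xi^t\,\E X_t$. Summation by parts gives
\begin{equation}\label{eq_parts}
\langle X_{t+1}-X_t\rangle=\big(\langle X_{t+1}\rangle-\E X_0\big)/T.
\end{equation}
This has absolute value at most $N/T$ if $0\le X_t\le N$.

\subsection{Random Walks and Boxes}

Fix an integer $r\ge1$. Let $Y=\{-r,\dots,r\}^2$ and $Pf(a)=\avg_{a+Y}f$. Two standard estimates are
\begin{align}
&P^{R^2}(a,a')\ge cR^{-2}\quad\text{for integers }R\ge2\text{ and }\|a-a'\|_\infty\le2R,\label{eq_llt}\\
&\textstyle\sum_{k\ge0}\max_{a,a'}|P^k(a,a')-1/N|\le K\ln N.\label{eq_green}
\end{align}
The first follows from the local central limit theorem \cite[Chapter 2]{LL}, and from $2R\le R^2$ for small $R$. The second follows by Fourier inversion, since the eigenvalue of $P$ at frequency $\theta\in[-\pi,\pi]^2$ has modulus at most $1-c|\theta|^2$.

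An \emph{$R$-box} is a set $x+\{0,\dots,R-1\}^2$ with $1\le R\le n$, and $S_Rf(x)$ is the mean of $f$ on it. Put $|\nabla f|(a)=\sum_{a'}|f(a')-f(a)|$, summed over the nearest neighbors of $a$. Every $R$-box $B$ satisfies
\begin{equation}\label{eq_poincare}
\avg_B|f-\avg_Bf|\le R^{-1}\textstyle\sum_{a\in B}|\nabla f|(a).
\end{equation}
Indeed, join two independent uniform cells of $B$ along the row of the first and the column of the second. Each edge is used with probability at most $1/R$.

\begin{lemma}\label{lem_chain}
Let $B_0$ be an $R$-box, $R\le R'\le n$, and $k=\lceil\log_2(R'/R)\rceil$. There are boxes $B_0\subset\dots\subset B_k$, with $B_k$ an $R'$-box, and a function $W$ with $0\le W\le K$ and $W^2\le K\sum_i\one_{B_i}/|B_i|$, such that every $f$ satisfies
$$\avg_{B_k}|f-\avg_{B_0}f|\le\textstyle\sum_aW(a)|\nabla f|(a).$$
\end{lemma}
\begin{proof}
Choose nested boxes of sides $R_i=\min\{2^iR,R'\}$ and put $W=5\sum_i\one_{B_i}/R_i$. The means of $f$ on $B_{i-1}$ and $B_i$ differ by at most $4\avg_{B_i}|f-\avg_{B_i}f|$. Summing and applying \eqref{eq_poincare} gives the inequality. The bounds on $W$ follow from $W(a)\le15/R_i$, where $B_i$ is the first box containing $a$.
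\end{proof}

\section{Problem Formulations}\label{sec_pf}

\subsection{Mobile Target Search}

We recall the model of \cite{ZLL}. The target starts at a uniform cell, and the initial prior is $b_0\equiv1/2$. At each time $t\ge1$, the target chooses a distribution $\pi_t$ on $Y$ and takes a step drawn from it. Simultaneously, the $m$ searchers move, subject to a speed limit. Their speed is \emph{unrestricted} if they can reach every cell in one step. The prior is predicted from the previous posterior by
$$b_t(a)=\textstyle\sum_{y\in Y}\pi_t(y)\,\tilde b_{t-1}(a-y).$$
The \emph{random walker} always chooses the uniform distribution, so that $b_t=P\tilde b_{t-1}$.

At each time $t\ge0$, searcher $i$ reports on every cell within $L^\infty$-distance $r_s$ of its position. Given the positions, the reports are independent. They equal $1$ with probability $p_d^i$ at the target's cell and with probability $p_f^i$ elsewhere. The posterior $\tilde b_t$ is obtained by applying them one at a time. By Bayes' rule, a report $o\in\{0,1\}$ changes the belief $x$ of its cell to
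\begin{equation}\label{eq_bayes}
x+x(1-x)(p_d^i-p_f^i)\frac{o-p_x}{p_x(1-p_x)},\qquad p_x=p_d^ix+p_f^i(1-x).
\end{equation}
Let $\lambda_t(a)$ be the number of reports on $a$. Their total is $C=m(2r_s+1)^2$.

\begin{assumption}\label{ass}
For a fixed $\eta>0$, every searcher has $p_f^i\ge0$ and $p_f^i+\eta\le p_d^i\le1-\eta$.
\end{assumption}

Thus the sensors are informative but can miss. A report multiplies a belief by at least $\eta$, so
\begin{equation}\label{eq_absorb}
\tilde b_t\ge\eta^{\lambda_t}b_t>0.
\end{equation}

\begin{remark}
The grid in \cite{ZLL} is bounded, and $\pi_t$ is renormalized at its boundary. That rule can produce beliefs above $1$: for the random walker with $r=1$, a constant belief $x$ becomes $7x/6$ in the middle of the second row. We therefore work on the periodic grid, and treat the bounded grid with clipping in Section~\ref{sec_bounded}.
\end{remark}

\subsection{Utility and Detection Rate}

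The searchers minimize, and the target maximizes, $\HH=\langle H(\tilde b_t)\rangle$. Expectations are taken under the actual law of motions and reports. The stage payoff in \cite{ZLL} averages the current reports with subjective probabilities instead. This affects only the covered cells, so it changes $\HH$ by at most $C$. Our equilibrium result holds for either stage payoff. As in \cite{ZLL}, a Nash equilibrium is a saddle point between the team and the target.

Fix a threshold $\alpha=h(\delta)$ with $0<\delta<1/2$. The detection set $\mathcal B_d$ of \cite{ZLL} consists of the maps with one belief at least $1-\delta$ and all others at most $\delta$.

\begin{definition}[detection rate]
The detection rate of a strategy pair is $\phi=\langle\one\{\tilde b_t\in\mathcal B_d\}\rangle$.
\end{definition}

The criterion in \cite[Theorem 1]{ZLL} requires a series of conditional detection probabilities to diverge. The rate $\phi$ is the discounted mean of the terms of that series.

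\textit{Problem 1 (price of detection)}: How small can $\HH$ be for a given detection rate?

\textit{Problem 2 (equilibrium detection)}: What detection rate can entropy-optimal searchers guarantee?

\section{Entropy Lower Bound}\label{sec_lower}

In this section, we first show that frequent peaks force a large average belief. We then convert this into a bound on entropy.

\subsection{A Harnack Inequality for Belief Maps}

Fix $\kappa\ge1$. Call a sequence $u_t:\A\to(0,1]$ \emph{admissible} if
$$u_{t+1}\ge e^{-V_{t+1}}Pu_t\quad\text{for some }V_{t+1}\ge0\text{ with }\textstyle\sum_aV_{t+1}(a)\le\kappa.$$
All statements in this subsection are deterministic. For $u>0$, let $M_R(u)$ be the largest $M$ such that $u\ge M$ on at least half of some $R$-box. The first lemma says that a concentrated map gains much from diffusion.

\begin{lemma}\label{lem_gain}
Let $u>0$, $0<p\le1/2$, $R\le R'\le n$ and $L=1+\lceil\log_2(R'/R)\rceil$. Put
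$$A=\max S_R(u^p),\qquad\gamma=(Pu)^p-P(u^p)\ge0,\qquad\Gamma=\textstyle\sum_a\gamma(a).$$
Then $A\le2M_{R'}(u)^p+K_1(1+pL)\Gamma$ for a constant $K_1\ge1$.
\end{lemma}
\begin{proof}
Let $F=u^p$ and $\psi(s)=1+p(s-1)-s^p$. We have $\psi(1)=\psi'(1)=0$, and $\psi''\ge p/(2|Y|^2)$ on $(0,|Y|]$. Hence, on this interval,
$$|s^p-1|\le\psi(s)+p|s-1|\le\psi(s)+2|Y|\sqrt{p\psi(s)}.$$
Fix $a$, and put $\mu=Pu(a)$ and $s_y=u(a+y)/\mu$ for $y\in Y$. The $s_y$ have mean $1$, so $s_y\le|Y|$ and $\gamma(a)=\mu^p\avg_{y\in Y}\psi(s_y)$. It follows that $|F(a+y)-\mu^p|\le K(\gamma(a)+\sqrt{p\mu^p\gamma(a)})$. Since $\mu^p=PF(a)+\gamma(a)$, we obtain
\begin{equation}\label{eq_grad}
|\nabla F|\le K\big(\gamma+\sqrt{p\gamma\,PF}\big).
\end{equation}

Apply Lemma~\ref{lem_chain} to an $R$-box $B_0$ on which $F$ has mean $A$. The mean of $PF$ on any $R$-box is at most $A$. By covering, its mean on any larger box is at most $4A$. Thus $\sum_aW^2PF\le KLA$, and \eqref{eq_grad} with the Cauchy--Schwarz inequality gives
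$$\avg_{B_k}|F-A|\le K\big(\Gamma+\sqrt{pLA\Gamma}\big).$$
At least half of $B_k$ has $F\le M_{R'}(u)^p$. Therefore
$$A-M_{R'}(u)^p\le K\big(\Gamma+\sqrt{pLA\Gamma}\big)\le A/2+K(1+pL)\Gamma,$$
which proves the lemma.
\end{proof}

The next lemma says that absorption cannot quickly erase a map that is large on half of a box.

\begin{lemma}\label{lem_spread}
If $(u_t)$ is admissible and $2\le R\le n$, then
$\max S_RS_R\ln u_{t+R^2}\ge\ln M_R(u_t)-K\kappa$.
\end{lemma}
\begin{proof}
Let $k=R^2$ and $M=M_R(u_t)$. Choose $x$ and a set $D$, consisting of at least half of the $R$-box at $x$, on which $u_t\ge M$. Let $(X_i)$ be a walk with kernel $P$ started at $y$, and let $Z=\sum_{i=0}^{k-1}V_{t+k-i}(X_i)$. Iterating admissibility gives
$$u_{t+k}(y)\ge M\,\E_y[e^{-Z};X_k\in D].$$
For $y\in x+\{0,\dots,2R-2\}^2$, \eqref{eq_llt} gives $\Prob_y(X_k\in D)\ge c$. By Jensen's inequality conditional on this event, and since $Z\ge0$,
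$$\ln u_{t+k}(y)\ge\ln M+\ln c-c^{-1}\E_yZ.$$
Average over $y$ with the weights of $S_RS_R$ at $x$. These weights are at most $R^{-2}$. Since $P$ is doubly stochastic, the same bound holds for the resulting law of each $X_i$. So the average of $\E_yZ$ is at most $k\kappa R^{-2}=\kappa$.
\end{proof}

\begin{proposition}\label{prop_harnack}
Let $(u_t)$ be admissible, $c_1=1/(12K_1)$ and $0<p\le c_1/\kappa$. For all summable weights $\omega_t\ge0$, with variation $v=\sum_t|\omega_{t+1}-\omega_t|$,
$$\sum_t\omega_t\max u_t^p\le KN^{K\kappa p^2}\Big(\sum_t\omega_t(\avg u_t)^p+vN\ln N\Big).$$
\end{proposition}
\begin{proof}
Put $\ell=\lfloor c_1/(\kappa p^2)\rfloor\ge1$, $J=\lceil(\log_2n)/\ell\rceil$, and $R_j=\min\{2^{j\ell},n\}$ for $0\le j\le J$. Starting from $u^{(0)}=u$ and $V^{(0)}=V$, define
$$u_t^{(j)}=\exp\big(S_{R_j}\ln u_t^{(j-1)}\big),\qquad V_t^{(j)}=S_{R_j}V_t^{(j-1)}.$$
The logarithm of a mean of exponentials is convex, and $P$ commutes with translations. Hence $S_R\ln Pf\ge\ln P\exp(S_R\ln f)$ for all $f>0$. By induction, $u^{(j)}$ is admissible with potential $V^{(j)}$ and the same $\kappa$.

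Let $A_t^{(j)}=\max S_{R_j}[(u_t^{(j)})^p]$ and $I_j=\sum_t\omega_tA_t^{(j)}<\infty$. We claim that, for $j<J$,
\begin{equation}\label{eq_step}
I_j\le KI_{j+1}+KvN\ln N.
\end{equation}
Let $F_t=(u_t^{(j)})^p$ and $X_t=\sum_aF_t(a)\in[0,N]$. Let $\gamma_t,\Gamma_t$ be as in Lemma~\ref{lem_gain} for $u_t^{(j)}$. The potential $V^{(j)}_{t+1}$ is a nonnegative combination of uniform distributions on $R_j$-boxes, with total weight at most $\kappa$. Hence $\sum_aV^{(j)}_{t+1}PF_t\le\kappa A_t^{(j)}$, and
$$X_{t+1}\ge\sum_a(1-pV^{(j)}_{t+1})(PF_t+\gamma_t)\ge X_t+(1-p\kappa)\Gamma_t-p\kappa A_t^{(j)}.$$
Summation by parts gives $\sum_t\omega_t(X_{t+1}-X_t)\le Nv$. Since $p\kappa\le1/2$,
$$\textstyle\sum_t\omega_t\Gamma_t\le2p\kappa I_j+2Nv.$$
Now apply Lemma~\ref{lem_gain} with $R=R_j$ and $R'=R_{j+1}$. Here $L\le2\ell$, so $2K_1(1+pL)p\kappa\le6K_1c_1=1/2$. The term containing $I_j$ can therefore be moved to the left side. Using also $L\le K\ln N$, we get
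$$I_j\le4\textstyle\sum_t\omega_tM_{R_{j+1}}(u_t^{(j)})^p+KvN\ln N.$$
Let $k=R_{j+1}^2\le N$. Jensen's inequality and Lemma~\ref{lem_spread} give
$$A^{(j+1)}_{t+k}\ge\exp\big(p\max S_{R_{j+1}}S_{R_{j+1}}\ln u^{(j)}_{t+k}\big)\ge e^{-Kc_1}M_{R_{j+1}}(u^{(j)}_t)^p.$$
Finally, $A^{(j+1)}\le1$ and $\sum_t|\omega_t-\omega_{t+k}|\le kv$, so $\sum_t\omega_tA^{(j+1)}_{t+k}\le I_{j+1}+Nv$. This proves \eqref{eq_step}.

Iterating \eqref{eq_step} gives $I_0\le K^J(I_J+vN\ln N)$, where $J\le1+K\kappa p^2\ln N$. We have $A_t^{(0)}=\max u_t^p$. Moreover, $u_t^{(J)}$ is the geometric mean of $u_t$ over $\A$, so $A_t^{(J)}\le(\avg u_t)^p$.
\end{proof}

\subsection{Lower Bound: Periodic Grids}

A large average belief does not by itself imply large entropy, because beliefs near $1$ have little entropy. The next lemma limits sharp interfaces between beliefs near $0$ and near $1$, by the argument of Modica and Mortola \cite{MM}.

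\begin{lemma}\label{lem_interface}
For $f:\A\to[0,1]$, let $\beta(f)=\min\{\avg f,1-\avg f\}$ and $\mathcal E(f)=\sum_a|\nabla f|(a)^2$. Then
$$\beta(f)\le K\sqrt{(1+\mathcal E(f))(H(f)+\mathcal E(f))/N}.$$
\end{lemma}
\begin{proof}
Put $q=f(1-f)$ and $G=3f^2-2f^3$. Then $|G-f|\le q\le h(f)$ and $|\nabla G|\le6|\nabla f|(q+|\nabla f|)$. Hence $\sum_a|\nabla G|\le6\sqrt{\mathcal EH}+6\mathcal E$. By \eqref{eq_poincare} with $R=n$,
\begin{align*}
\beta/2&\le(\avg f)(1-\avg f)=\avg q+\avg(f-\avg f)^2\\
&\le3\avg q+\avg|G-\avg G|\le3H/N+6(\sqrt{\mathcal EH}+\mathcal E)/\sqrt N.
\end{align*}
The claim follows since $H\le N$.
\end{proof}

\begin{theorem}\label{thm_lower}
Suppose Assumption~\ref{ass} holds and the target is the random walker on the periodic grid. For every team size $m$, speed limit, discount, threshold and search strategy,
\begin{equation}\label{eq_main}
\phi\le K\exp\Big(-\frac{c\,g^2}{m\ln N}\Big),\qquad\text{where }g=\max\Big\{0,\ln\frac N{1+\HH}\Big\}.
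\end{equation}
In particular, if $\phi>0$, then $1+\HH\ge N\exp\big(-K\sqrt{m\ln N\,\ln(e/\phi)}\big)$.
\end{theorem}
\begin{proof}
We may assume $g^2\ge m\ln N$, since otherwise \eqref{eq_main} is trivial. As $g\le\ln N$, this gives
\begin{equation}\label{eq_small}
m\le g\le\ln N\le g^2.
\end{equation}
For large $n$, it follows that $C\le N/10$ and $\HH\le Ne^{-g}<N/4$.

We first bound $N/T$. Prediction does not decrease $H$, and one round of reports decreases it by at most $C$. Thus the first $t_0=\lfloor N/(2C)\rfloor$ posteriors have entropy at least $N/2$. This gives $\HH\ge\frac N4\min\{1,t_0/T\}$, and hence
\begin{equation}\label{eq_T}
N/T\le Kme^{-g}.
\end{equation}

Next we bound $\beta_t=\beta(\tilde b_t)$. For every $f$, the difference $\sum_af^2-\sum_a(Pf)^2$ is the sum of the variances of $f$ on the sets $a+Y$, so it is at least $c\,\mathcal E(f)$. One round of reports increases the sum of squared beliefs by at most $C$. By \eqref{eq_parts} and \eqref{eq_T}, $\langle\mathcal E(\tilde b_t)\rangle\le K(C+N/T)\le Km$. Lemma~\ref{lem_interface} and the Cauchy--Schwarz inequality now give
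\begin{equation}\label{eq_beta}
\langle\beta_t\rangle\le Km\sqrt{(1+\HH)/N}=Kme^{-g/2}.
\end{equation}

We choose weights that discard the times at which most beliefs are near $1$. Let $\chi$ equal $1$ on $[0,0.6]$, equal $0$ on $[0.7,1]$, and be linear in between. Put $s_t=\avg\tilde b_t$ and $\omega_t=(1-\xi)\xi^t\chi(s_t)$. We have $|s_{t+1}-s_t|\le C/N\le0.1$. So $\chi(s_{t+1})\ne\chi(s_t)$ requires $\beta_t\ge0.2$, and
$|\chi(s_{t+1})-\chi(s_t)|\le50C\beta_t/N$.
Consequently, the variation $v$ of the weights satisfies
$$N\,\E v\le N/T+50C\langle\beta_t\rangle\le Km^2e^{-g/2}.$$

By \eqref{eq_absorb}, every realization of $(\tilde b_t)$ is admissible with $\kappa=C\max\{1,\ln(1/\eta)\}\le Km$. At a detection time, $\chi(s_t)=1$ and $\max\tilde b_t>1/2$. At every time, $\chi(s_t)s_t^p\le3\beta_t^p$. Apply Proposition~\ref{prop_harnack} to each realization and take expectations. By Jensen's inequality, \eqref{eq_beta} and \eqref{eq_small},
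$$\phi\le KN^{Kmp^2}\big(\langle\beta_t\rangle^p+m^2e^{-g/2}\ln N\big)\le K\exp\big(Kmp^2\ln N-pg/4\big)$$
for all $0<p\le c_1/\kappa$. Take $p=c'g/(m\ln N)$ for a small constant $c'$. This is permitted because $g\le\ln N$, and it gives \eqref{eq_main}.
\end{proof}

For a fixed team, Theorem~\ref{thm_lower} says that a constant detection rate costs entropy $N^{1-o(1)}$. The proof never uses the law of the reports. It therefore applies even to searchers who are told where the target is.

\subsection{Lower Bound: Bounded Grids}\label{sec_bounded}

In this subsection only, let $\A=\{1,\dots,n\}^2$ and $d(a)=|(a+Y)\cap\A|$. For the random walker, the prediction rule of \cite{ZLL}, clipped at $1$, is
\begin{equation}\label{eq_clip}
b_{t+1}(a)=\min\Big\{1,\sum_{a'\in(a+Y)\cap\A}\tilde b_t(a')/d(a')\Big\}.
\end{equation}

\begin{proposition}\label{prop_bounded}
Under Assumption~\ref{ass} and rule \eqref{eq_clip}, with $T\ge N$, every strategy with $\phi>0$ satisfies $1+\HH\ge N\exp\big(-K\sqrt{m\ln N/\phi}\big)$.
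\end{proposition}
\begin{proof}
We may assume $m/\phi\le\ln N$. Let $P_0$ average over $(a+Y)\cap\A$, so that $\sum_ad\,P_0f=\sum_ad\,f$. Put $u_t=\min\{1,|Y|\tilde b_t/d\}$. Then $\tilde b_t\le u_t\le4\tilde b_t$ and $u_{t+1}\ge\eta^{\lambda_{t+1}}P_0u_t$.

Let $\gamma_t=\ln P_0u_t-P_0\ln u_t\ge0$, $\Gamma_t=\sum_a\gamma_t$ and $X_t=\sum_ad\ln u_t\le0$. We have $X_{t+1}-X_t\ge\Gamma_t-Km$ and $X_0\ge-K(N+m)$. Thus \eqref{eq_parts} gives $\langle\Gamma_t\rangle\le Km$.

On $(0,|Y|]$, the function $\psi(s)=s-1-\ln s$ satisfies $|\ln s|\le\psi+K\sqrt\psi$. As in the derivation of \eqref{eq_grad}, this gives $|\nabla\ln u_t|\le K(\gamma_t+\sqrt{\gamma_t})$. Lemma~\ref{lem_chain} holds with the same proof for boxes inside $\A$. With $R=1$ and $R'=n$, it yields
$$\max\ln u_t-\avg\ln u_t\le K\big(\Gamma_t+\sqrt{\Gamma_t\ln N}\big).$$
By Markov's inequality, the detection times with $\Gamma_t\le Km/\phi$ have discounted weight at least $\phi/2$. At those times, \eqref{eq_h} and Jensen's inequality give
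$$1+H(\tilde b_t)\ge\textstyle\sum_a\tilde b_t(a)\ge\frac N4\exp(\avg\ln u_t)\ge\frac N8\exp\big(-K\sqrt{m\ln N/\phi}\big).$$
The factor $\phi/16$ is absorbed by increasing $K$.
\end{proof}

\section{Detection Rate of Equilibrium Strategies}\label{sec_eq}

We return to the periodic grid and show that the utility rewards missing the target. Let $\rho$ be the discounted fraction of time at which the target is covered.

\begin{proposition}\label{prop_blind}
Suppose Assumption~\ref{ass} holds and $T\ge N^2$.
\begin{enumerate}
\item[(i)] Against the random walker, every strategy has $\HH\le KN\sqrt{m(\rho+1/N)}\,\ln^2N$. In particular, motionless searchers have $\HH\le Km\sqrt N\ln^2N$.
\item[(ii)] Searchers that move to independent uniform cells at every step have $\HH\le Km\sqrt N\ln N$ against every target strategy.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider a report on an empty cell whose current belief is $x$. By \eqref{eq_bayes}, the expected change of this belief is
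$$-\frac{(p_d^i-p_f^i)^2x^2(1-x)}{p_x(1-p_x)}\le-4\eta^2x^2(1-x),$$
and its expected absolute change is at most $(1+1/\eta)x(1-x)$. Let $\sum^*$ denote the sum over such reports in one round. Prediction conserves the total belief. The reports on the target's cell add at most $1$ to it, and only when that cell is covered. Thus \eqref{eq_parts} gives $\langle\sum^*x^2(1-x)\rangle\le K(\rho+1/N)$.

Put $\epsilon=\sqrt{m(\rho+1/N)}\ge\rho$. The Cauchy--Schwarz inequality gives $\langle\sum^*x(1-x)\rangle\le K\epsilon$. Let $x_t$ be the prior belief at the position of searcher $1$, whose report there is applied first. Then
\begin{equation}\label{eq_quiet}
\langle\|\tilde b_t-b_t\|_1\rangle\le K\epsilon,\qquad\langle x_t(1-x_t)\rangle\le K\epsilon.
\end{equation}

For (i), write $\tilde b_t=\frac12+\sum_{k=0}^tP^k(\tilde b_{t-k}-b_{t-k})$. By \eqref{eq_green} and \eqref{eq_quiet}, $\langle\max\tilde b_t-\min\tilde b_t\rangle\le K\epsilon\ln N$. Comparing every cell with the position of searcher $1$ gives $\langle\avg\tilde b_t(1-\tilde b_t)\rangle\le K\epsilon\ln N$. Now use \eqref{eq_h}. For motionless searchers $\rho\le C/N$, because the walker's position is uniform at each time.

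For (ii), the searchers' positions are uniform and independent of both $b_t$ and the target's position. Hence $\rho\le C/N$ and $\langle\avg b_t(1-b_t)\rangle=\langle x_t(1-x_t)\rangle$. The claim follows from \eqref{eq_quiet} and \eqref{eq_h}.
\end{proof}

\begin{corollary}\label{cor_eq}
Suppose Assumption~\ref{ass} holds and $T\ge N^2$. Let $\sigma^*$ be either a best response to the random walker, under any speed limit, or the searchers' strategy in a Nash equilibrium of the game with unrestricted speed. Then, against the random walker, $\sigma^*$ has detection rate
$$\phi\le KN^{-c/m}.$$
\end{corollary}
\begin{proof}
The bound is trivial for $m>\ln N$, so let $m\le\ln N$. A best response does at least as well as standing still. An equilibrium strategy concedes at most the value of the game to any target, and Proposition~\ref{prop_blind}(ii) bounds that value. In both cases, and with either stage payoff, $1+\HH\le Km\sqrt N\ln^2N\le N^{2/3}$ against the walker. Apply Theorem~\ref{thm_lower} with $g\ge\frac13\ln N$.
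\end{proof}

The same conclusion holds for every strategy with $1+\HH\le N^{2/3}$ against the walker. Thus a more accurate solver for the game in \cite{ZLL} cannot restore a constant detection rate. The corollary concerns how often detection occurs, and it does not rule out eventual detection.

\section{Search Strategies Attaining the Bound}\label{sec_upper}

Throughout this section, Assumption~\ref{ass} holds, the target is the random walker on the periodic grid, the searchers' speed is unrestricted, and $T\ge N^3$.

\subsection{Small Teams without False Alarms}

\begin{theorem}\label{thm_upper}
In the setting of this section, suppose the sensors are identical and $p_f=0$. For every threshold $\alpha$ and every $\varepsilon>0$, there are $m_0,n_0$ such that, whenever $n\ge n_0$ and $m_0\le m\le\ln N$, some strategy has
$$\phi\ge1-\varepsilon\qquad\text{and}\qquad\HH\le N\exp\big(-c\sqrt{m\ln N}\big).$$
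\end{theorem}
\begin{proof}
A positive report now reveals the target, and we call it a \emph{sighting}. Let $Q(z)=1+|z|^2\le N$, where $|z|$ is the Euclidean distance from $0$ on the torus. Put $\theta=m/\ln N\le1$ and $q=1-4\eta/9$. Fix an integer $\lambda$, large in terms of $\alpha$ and $\varepsilon$, with $q^\lambda\le\delta/2$. Take $m_0\ge2\lambda|Y|$.

\emph{The strategy.} Until the first sighting, the searchers choose independent uniform cells. Afterwards, let $y$ be the cell of the latest sighting.
\begin{itemize}
\item One step after that sighting, $\lambda$ \emph{guards} go to each cell of $y+Y$. The other searchers, at least $m/2$ in number, are \emph{sweepers}. Each independently goes to $y+z$, where $\|z\|_\infty>r+r_s$, with probability proportional to
\begin{equation}\label{eq_sweep}
\frac1{Q(z)\ln N}+\frac1{Q(z)^2}.
\end{equation}
\item At step $k+1$ after that sighting, for $k\ge1$, each searcher independently goes to $y+z$. Here $z$ is uniform among the points of $\mathbb Z^2$ with $\|z\|_\infty\le(\sqrt{K_2}+r)\sqrt k$, and $K_2$ is fixed below.
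\end{itemize}
The weights \eqref{eq_sweep} have bounded sum, and sweepers cannot cover the target. The cycles between successive sightings are independent and identically distributed up to translation. Their law is invariant under quarter turns.

\emph{Length of a cycle.} Let $\tau$ be this length. Let $D_k\in\mathbb Z^2$ be the target's displacement after $k$ steps, and put $G_k=k+|D_k|^2$. For $k\ge1$, the increment $G_{k+1}-G_k$ has conditional mean at most $K$ and absolute value at most $K\sqrt{G_k}$. Hence, for a constant $K_2$,
$$\E[G_{k+1}^8\mid D_k]\le G_k^8(1+K_2/G_k).$$
If $G_k\ge K_2k$, the last factor is at most $(k+1)/k$. Otherwise it is at most $e^{K_2/k}$, and the target's next cell surely lies in the search square. In that case, given this cell, all searchers miss with probability at most $e^{-cm/k}\le e^{-K_2/k}$, provided $m_0$ is large. Therefore $\one\{\tau>k\}G_k^8/k$ is a supermartingale for $k\ge1$. Since $G_k\ge k$ and $\Prob(\tau>1)\le(1-\eta)^\lambda$,
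\begin{equation}\label{eq_tail}
\Prob(\tau>k)\le K(1-\eta)^\lambda k^{-7},\qquad\E\tau^6\le K.
\end{equation}

\emph{Domination by particles.} Let $f_t$ be $\tilde b_t$ with the cell sighted at time $t$, if any, set to zero. That cell has posterior belief $1$, so $H(\tilde b_t)=H(f_t)$. A negative report multiplies a belief $x\le5/9$ by $(1-p_d)/(1-p_dx)\le q$.

We claim that $f_t\le1/2$ and $b_t\le5/9$ for all $t$. Indeed, suppose $f_{t-1}\le1/2$. Then $b_t\le1/2$, except on $y+Y$ when $y$ was sighted at time $t-1$. There $b_t\le\frac12+\frac1{2|Y|}\le\frac59$, and the guards ensure $f_t\le\delta/2$. This proves the claim by induction. It also gives
\begin{equation}\label{eq_dom}
f_t\le q^{\lambda_t}P\tilde b_{t-1},\qquad(f_t-\delta/2)_+\le q^{\lambda_t}P(f_{t-1}-\delta/2)_+.
\end{equation}
Place one \emph{initial} particle on every cell at time $0$, and add one particle at the target's cell after each sighting. Let the particles perform independent walks with kernel $P$. Let each report on a particle's cell kill it independently with probability $1-q$. Condition on the history of the search. By \eqref{eq_dom}, $f_t(a)$ is at most the expected number of live particles at $a$. Likewise, $(f_t(a)-\delta/2)_+$ is at most the expected number of live initial particles there.

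\emph{Lifetime of a particle.} Suppose a particle starts a cycle at offset $z$ from the target, and write $Q=Q(z)$. Condition on both paths and on $\tau$. These are independent of the sweepers' positions and of the killing coins. After its first step, the particle is either covered by a guard, or lies at a cell that each sweeper chooses with probability at least $c(1/(Q\ln N)+1/Q^2)$. It is therefore killed with conditional probability at least
$$w(z)=c_2(\theta/Q+1/Q^2),$$
where $0<c_2\le1/2$ is a constant.

Ignoring killing, its offset at the end of the cycle is $z+\zeta$. The law of $\zeta\in\mathbb Z^2$ is invariant under quarter turns, and $\E|\zeta|^6\le K$ by \eqref{eq_tail}. Thus $\zeta$ is symmetric, with covariance $\sigma^2I$ for some $\sigma^2\le K$. Represent $z$ by a shortest vector and put $X=(2z\cdot\zeta+|\zeta|^2)/Q>-1$. Then $Q(z+\zeta)\le Q(1+X)$, and
$$\E X=2\sigma^2/Q,\qquad\E X^2\ge4\sigma^2(Q-1)/Q^2,\qquad\E X^3\le K/Q^2.$$
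For $0<\nu<1$, the fourth derivative of $(1+x)^\nu$ is negative, so this function lies below its cubic Taylor polynomial on $(-1,\infty)$. Hence
\begin{align*}
\E(1+X)^\nu&\le1+\frac{2\nu\sigma^2}Q-2\nu(1-\nu)\sigma^2\Big(\frac1Q-\frac1{Q^2}\Big)+\frac{K\nu}{Q^2}\\
&\le1+K\Big(\frac{\nu^2}Q+\frac\nu{Q^2}\Big).
\end{align*}
Choose $\nu=c_3\sqrt\theta$, with $c_3$ so small that the last expression is at most $1+w(z)/2$. It follows that
$$\E[Q(z+\zeta)^\nu;\text{ alive}]\le Q^\nu(1-w(z)/2)\le Q^\nu-c\,\theta N^{\nu-1}.$$
Summing over cycles, the expected number of cycles that the particle starts alive is at most $KQ^\nu N^{1-\nu}/\theta$. Each cycle has conditional mean length $\E\tau\le K$. A particle added at a sighting has $Q=1$, so its mean lifetime is at most $KN^{1-\nu}\ln N$. The first sighting takes mean time at most $N/\eta$, so an initial particle has mean lifetime at most $KN\ln N$.

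\emph{Entropy and detection rate.} The discounted number of live initial particles is at most $KN^2\ln N/T\le K\ln N/N$. At most one particle is added per step, so $\langle\sum_af_t(a)\rangle\le KN^{1-\nu}\ln N$. By \eqref{eq_h},
$$\HH\le KN^{1-\nu}\ln^2N\le N\exp\big(-\tfrac{c_3}2\sqrt{m\ln N}\big).$$
Detection holds at every sighting with $\max f_t\le\delta$. By \eqref{eq_tail}, the times without a sighting have discounted weight at most $KN/T+K(1-\eta)^\lambda$. By Markov's inequality and the bound on initial particles, the times with $\max f_t>\delta$ have weight at most $K\ln N/(\delta N)$. The sum is below $\varepsilon$ when $\lambda$ and $n_0$ are large.
\end{proof}

Under these hypotheses, Theorems~\ref{thm_lower} and~\ref{thm_upper} answer Problem 1 for any fixed rate in $(0,1)$. The least entropy with at least that detection rate satisfies
$$1+\HH=N\exp\big(-\Theta(\sqrt{m\ln N})\big).$$

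\begin{remark}
This cost comes from the belief representation. Under the same strategy, the exact posterior of the target's position is supported on at most $(2rk+1)^2$ cells when the latest sighting is $k$ steps old. By \eqref{eq_tail}, its discounted average Shannon entropy is $O(1)$.
\end{remark}

\subsection{Logarithmic Teams with False Alarms}

\begin{proposition}\label{prop_log}
In the setting of this section, with false alarms allowed, let $m\ge K\ln T$. For every $\alpha$, every $\varepsilon>0$ and all sufficiently large $n$, some strategy has $\phi\ge1-\varepsilon$ and $\HH\le1$.
\end{proposition}
\begin{proof}
Split the team into $|Y|+1$ groups of nearly equal size, each moving together. One group, the \emph{scout}, visits an independent uniform cell $v_t$ at each step. If the previous round of reports had likelihood ratio above $1$ at exactly one cell $y$, the other groups occupy the cells of $y+Y$. Otherwise they accompany the scout.

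The likelihood ratio $\Lambda$ of one report satisfies $\E\Lambda^{1/2}\le\sqrt{1-\eta^2}$ at an empty cell, and $\E\Lambda^{-1/2}\le\sqrt{1-\eta^2}$ at the target's cell. By Markov's inequality and a union bound, the following holds with probability at least $1-1/T$. In every round up to time $T^2$, the odds of each covered cell are multiplied by at least $T^4$ if it contains the target, and by at most $T^{-4}$ otherwise. Failure of this event and the times after $T^2$ have total discounted weight at most $K/T$. We now work on the event.

Let $\tau_0$ be the first time the scout covers the target, so that $\E\tau_0\le N$. From then on the target is always covered. Its cell has prior belief at least $|Y|^{-\tau_0}/2$ at time $\tau_0$. Each later step takes its posterior belief from $x$ to at least $\min\{1/2,|Y|x\}$. So this belief is at least $1/2$ from time $2\tau_0$, and at least $1-2|Y|T^{-4}$ from time $2\tau_0+1$.

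Let $f_t$ be $\tilde b_t$, with the target's cell set to zero for $t\ge\tau_0$. The induction preceding \eqref{eq_dom} again gives $f_t\le1/2$ and $b_t\le5/9$. It also gives
$$f_t(a)\le\one\{a\ne v_t\}Pf_{t-1}(a)+2T^{-4}.$$
Let $f'_t\ge f_t$ solve this recursion with equality, starting from $f'_0\equiv1/2$. It depends only on the scout's positions, and
$$\E\textstyle\sum_af'_t(a)\le\frac N2(1-1/N)^t+2N^2T^{-4}.$$
Thus $\langle\sum_af'_t(a)\rangle\le K/N$. The times up to $2\tau_0$ have weight at most $KN/T$. By \eqref{eq_h} and Markov's inequality, $\HH\le K\ln N/N$ and $\phi\ge1-K/(\delta N)$.
\end{proof}

Conversely, Theorem~\ref{thm_lower} shows that $\phi\ge1/2$ and $1+\HH\le N^{1-\varepsilon}$ require $m\ge c\varepsilon^2\ln N$. Hence, at unrestricted speed and for $N^3\le T\le N^{O(1)}$, the smallest team achieving both $\phi\ge1/2$ and $\HH\le1$ has size $\Theta(\ln N)$.

\section{Conclusions}\label{sec_con}

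We proved that unnormalized cellwise beliefs force a trade-off between entropy and sustained detection of a random walker, for sensors of fixed quality that can miss. On periodic grids with long horizons, a fixed team that optimizes the entropy utility has a polynomially small detection rate. For constant detection rates, the lower bound has the right exponent when the searchers are identical, have unrestricted speed, and raise no false alarms. With false alarms, it gives the right order of the team size needed for bounded entropy at unrestricted speed and polynomial horizons. We have not shown that the dependence on $\phi$ in Theorem~\ref{thm_lower} is optimal, or that Theorem~\ref{thm_upper} extends to false alarms or bounded speed.

\end{document}
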